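\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[The sample complexity of stabilizing cost controllable systems]{Data-driven Model Predictive Control: the Sample Complexity of Stabilizing Smooth Cost Controllable Systems up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many samples are needed, in the worst case, to stabilize an unknown cost controllable system. We consider discrete-time plants with $n\ge2$ states and $m$ bounded inputs that are $L$-Lipschitz in the state, $L>1$, belong to a fixed, sufficiently large H\"older ball of order $s>1$, and are cost controllable on the unit ball with constant~$\gamma$. Sampled transitions carry Gaussian noise of standard deviation $\sigma\ge0$, while the closed loop is noise-free. For large $\gamma$, the minimax number of samples needed to stabilize the origin from the unit ball is
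\[
L^{\gamma d/s}\big(1+\sigma^2L^{2\gamma}\big)
\]
up to factors polynomial in $\gamma$, where $d=n$ for control-affine plants and $d=n+m$ in general. The upper bound is attained, with exponential stability, by model predictive control (MPC) with an interpolated model, a quadratic terminal weight and a free horizon of at most $\lceil\gamma\rceil$ steps. The lower bound holds for all adaptive experiments and all causal controllers, including those that keep learning online. For control-affine plants, it is realized by systems that remain cost controllable under all continuous perturbations with a polynomially small proportional bound.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Model predictive control (MPC) computes its inputs from predictions, and the underlying model is increasingly learned from data. A standard hypothesis in the stability analysis is cost controllability: the optimal cost from a state $x$ is at most $\gamma\|x\|^2$, see~\cite{Grimm,GPSW,CGW}. If a learned surrogate replaces the plant in the optimization, cost controllability yields practical stability~\cite{BGSW}. Schimperna, Worthmann, Schaller, Bold and Magni~\cite{Source} showed that it yields asymptotic stability if the model error is proportional to the size of state and input, with a small enough constant. They verified such bounds for kernel-based Koopman surrogates, so that finitely many noise-free samples suffice. Related results cover terminal conditions~\cite{KR}, performance under second-order sufficient conditions~\cite{LSD} and input-output models~\cite{BSWK}. Moldenhauer et al.~\cite{Mold} obtained error tolerances that are uniform in the horizon.

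These results leave open how much data stability actually requires. Suppose that only $\gamma$ and a Lipschitz constant $L>1$ are known. Then the conditions in~\cite{Source,Mold} ask for a horizon of order $\gamma\log\gamma$ and a proportional error below $L^{-c\gamma\log\gamma}$. For finitely smooth plants, this amounts to a number of samples that is superexponential in $\gamma$. Both papers regard their bounds as conservative, and~\cite{Mold} proposes to improve them with a local linear-quadratic approximation. The linear theory suggests that much could be gained. For unconstrained linear systems, $\gamma$ is the norm of the Riccati solution, and an accuracy polynomial in $1/\gamma$ is enough~\cite{SF}. The exponential lower bounds for linear systems in~\cite{Tsiamis,Zeng} concern the dependence on the state dimension. For nonlinear systems, \cite{KM} gives sharp rates for a different task, namely bounding the probability that a Lyapunov decrease fails on a finite horizon, given expert demonstrations and a prescribed controller architecture. We are not aware of earlier matching bounds in terms of the cost controllability constant.

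We show that, for $n\ge2$, $L>1$, a sufficiently large H\"older ball of order $s>1$ and large $\gamma$, the minimax number $D^\star$ of samples satisfies
\begin{equation}\label{eq:main}
\gamma^{-C}\ \le\ \frac{D^\star}{L^{\gamma d/s}\,(1+\sigma^2L^{2\gamma})}\ \le\ \gamma^{C},
\end{equation}
uniformly in the noise level $\sigma$ of the data. Here $d=n$ for control-affine plants and $d=n+m$ otherwise. The control-affine result also holds for the Wendland kernel spaces used in~\cite{Source}.

The upper bound rests on a stability theorem that separates two requirements on the model. The proportional error only has to be polynomially small in $\gamma$, and the uniform error has to be below $L^{-\gamma}$ up to a polynomial factor. The controller differs from that of~\cite{Source}. It uses a free horizon as in~\cite{MM} and, like the contraction-based MPC of Alamir~\cite{Alamir}, a large terminal weight. It needs neither a terminal constraint nor a control Lyapunov function.

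The lower bound shows that no controller tolerates substantially larger errors in the worst case. We construct a plant whose cost controllability survives all continuous perturbations with a polynomially small proportional bound, but which has two neighbors at distance about $L^{-\gamma}$ without a common stabilizer. Thus the preservation of cost controllability, which is the central step in~\cite{Source}, and the transfer of a controller from model to plant can require exponentially different accuracies. Pairs without a common stabilizer also underlie~\cite{Tsiamis,Zeng}, and the statistical tools that we apply to our construction are classical~\cite{Novak,Tsybakov,LS}.

Section~\ref{sec:form} states the learning problem and the MPC scheme, and Section~\ref{sec:stab} contains the stability analysis. Section~\ref{sec:data} constructs the surrogates and proves the upper bound in~\eqref{eq:main}. The lower bound follows in Section~\ref{sec:lower}, and Section~\ref{sec:concl} discusses limitations.

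\medskip
\noindent\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|x\|_P^2=x^\top Px$, and $[a:b]=\mathbb Z\cap[a,b]$. The closed ball with center $x$ and radius $r$ is $\B_r(x)$, and $e_i$ is the $i$-th unit vector. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $n,m,s,L$ and the smoothness bound $M$ introduced below.

\section{Learning problem and data-driven MPC formulation}\label{sec:form}

\noindent The plant is
\begin{equation}\label{eq:plant}
x^+=f(x,u),\qquad x\in\R^n,\quad u\in\U:=[-1,1]^m,
\end{equation}
where $f$ is continuous and $f(0,0)=0$. We write $z=(x,u)$ and use the stage cost $\|z\|^2=\|x\|^2+\|u\|^2$.

\begin{assumption}[Lipschitz continuity and cost controllability]\label{ass:plant}
For each $u\in\U$, the map $f(\cdot,u)$ is $L$-Lipschitz. Moreover, $\gamma\ge2$, and from every $x\in\B_1(0)$ there is a trajectory $(z_k)_{k\ge0}$ of~\eqref{eq:plant} with $\sum_{k\ge0}\|z_k\|^2\le\gamma\|x\|^2$.
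\end{assumption}

\noindent The second part is cost controllability in the sense of~\cite[Definition~2]{Source}, with growth bounds at most $\gamma$, on some set containing the unit ball. Indeed, the states with optimal cost at most $\gamma$ form such a set.

For $s>1$, put $p=\lceil s\rceil-1$. Let $|f|_s$ be the least common bound, on $\R^n\times\U$, for the partial derivatives of $f$ of orders $1,\dots,p$ and for the $(s-p)$-H\"older constants of those of order $p$.

\begin{definition}[Classes of plants]\label{def:classes}
Among the plants satisfying Assumption~\ref{ass:plant}, we consider three classes, each with a dimension $d$.
\begin{itemize}
\item $\F^{\rm gen}_\gamma$ consists of those with $|f|_s\le M$. Here $d=n+m$.
\item $\F^{\rm aff}_\gamma$ consists of the control-affine members $f(x,u)=g_0(x)+G(x)u$ of $\F^{\rm gen}_\gamma$. Here $d=n$.
\item For $s=k_0+\frac12$ with an integer $k_0\ge1$, the class $\F^{\rm ker}_\gamma$ consists of the control-affine plants for which the $H^{s+n/2-1}$-norm of $Dg_0$ and the $H^{s+n/2}$-norm of $G$ are at most $M$ on every unit cube. Here $d=n$.
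\end{itemize}
\end{definition}

\noindent The Sobolev space $H^{s+n/2}$ is the reproducing kernel Hilbert space of the Wendland kernel of degree $k_0$, up to equivalence of norms~\cite{Wendland}. By Sobolev embedding, $\F^{\rm ker}_\gamma$ is contained in the class $\F^{\rm aff}_\gamma$ with $CM$ in place of $M$.

\begin{definition}[Sample complexity]\label{def:D}
A learning method with budget $D$ selects at most $D$ points $z^{(i)}\in\R^n\times\U$ and observes $f(z^{(i)})+\sigma\xi^{(i)}$, where the $\xi^{(i)}$ are independent standard Gaussian vectors. Each point may depend on the earlier observations and on a random seed. The method then returns a causal controller, that is, a rule mapping $(x_0,\dots,x_k)$ to $u_k\in\U$. All choices are measurable.

The sample complexity $D^\star(\F,\sigma)$ is the least budget of a method with the following property: for every $f\in\F$, with probability at least $3/4$, all closed-loop trajectories of~\eqref{eq:plant} starting in $\B_1(0)$ converge to the origin.
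\end{definition}

\noindent This definition asks only for convergence and allows the controller to learn from exact closed-loop measurements, which strengthens the lower bound. For the upper bound, a fixed grid of samples and the following memoryless feedback suffice.

Set $N=\lceil\gamma\rceil$ and $\omega=2\gamma^2$. A \emph{plan} from $x$ of length $\tau\in[1:N]$ is a tuple $\pi=(z_0,\dots,z_{\tau-1},x_\tau)$ with $z_k=(x_k,u_k)\in\R^n\times\U$ and $x_0=x$. It is a plan \emph{for} a map $F$ if $x_{k+1}=F(z_k)$ for all $k<\tau$. Its cost is
\[
J(\pi)=\sum_{k=0}^{\tau-1}\|z_k\|^2+\omega\|x_\tau\|^2 .
\]

\begin{algorithm}[Data-driven MPC with free horizon]\label{alg}
Given a continuous surrogate $\hat f:\R^n\times\U\to\R^n$, repeat the following steps.
\begin{enumerate}
\item Measure the state $x$ of the plant.
\item Minimize $J$ over all plans for $\hat f$ from $x$, of any length $\tau\in[1:N]$.
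\item Apply the first input of a minimizer to the plant.
\end{enumerate}
\end{algorithm}

\noindent Minimizers exist since $\U$ is compact. We denote the minimal value by $W(x)$ and note that $W(x)\ge\|x\|^2$.

\section{Exponential stability of MPC}\label{sec:stab}

\noindent In this section, $f$ satisfies Assumption~\ref{ass:plant} and is differentiable at the origin, with $Df(0)=[A\ B]$. No further smoothness is used. Put
\[
\Omega=[-2N,2N]^n,\qquad \varepsilon=\frac1{200\gamma^5},\qquad r(N)=\sum_{i=0}^{N-1}L^i,
\]
and fix $\rho\in(0,1/(3\gamma)]$ such that
\begin{equation}\label{eq:rho}
\|f(z)-Df(0)z\|\le\varepsilon\|z\|\qquad\text{whenever }\|z\|\le3\gamma\rho .
\end{equation}
As in~\cite{Source}, we use a proportional and a uniform error bound on $\Omega\times\U$:
\begin{align}
\|f(z)-\hat f(z)\|&\le\varepsilon\|z\|,\tag{P}\label{eq:P}\\
\|f(z)-\hat f(z)\|&\le\eta:=\frac{\rho}{26\gamma^2\,r(N)}.\tag{U}\label{eq:U}
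\end{align}
The constant in~\eqref{eq:P} does not involve $L$. The reason is that errors near the origin can be corrected by linear feedback. This feedback appears only in the analysis.

\begin{lemma}\label{lem:lqr}
There are a matrix $K$ and a symmetric matrix $P$ with $I\preceq P\preceq\gamma I$ such that, for all $\xi\in\R^n$,
\[
\|(\xi,K\xi)\|\le\|\xi\|_P,\qquad \|(A+BK)\xi\|_P\le\Big(1-\frac1{2\gamma}\Big)\|\xi\|_P .
\]
\end{lemma}

\noindent\textbf{Proof}. Let $\|\xi\|=1$. For $t\in(0,1]$, take a trajectory $(z^t_k)$ from $t\xi$ with cost at most $\gamma t^2$. Along a sequence $t\to0$, the vectors $z_k^t/t$ converge for every $k$. By differentiability, the limit is a trajectory of $x^+=Ax+Bu$ from $\xi$. By Fatou's lemma, its cost is at most $\gamma$. Hence the unconstrained linear-quadratic problem has a value function $\|\cdot\|_P^2$ with $I\preceq P\preceq\gamma I$. Its optimal gain satisfies
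\[
\|(A+BK)\xi\|_P^2=\|\xi\|_P^2-\|(\xi,K\xi)\|^2\le(1-1/\gamma)\|\xi\|_P^2,
\]
which gives both inequalities. \hfill$\square$

\medskip
The next proposition transfers plans between plant and surrogate, in either direction and at a small additional cost.

\begin{proposition}\label{prop:transfer}
Let $\pi$ be a plan of length $\tau$ from $x$ for $F\in\{f,\hat f\}$ with $J(\pi)\le\omega\min\{1,\|x\|^2\}$. Assume~\eqref{eq:P} and, if $\|x\|>\rho$, also~\eqref{eq:U}. Then, for any $F_0,\dots,F_{\tau-1}\in\{f,\hat f\}$, there is a plan $\pi'$ of length $\tau$ with
\[
z_0'=z_0,\qquad x'_{k+1}=F_k(z'_k)\quad(k<\tau),\qquad J(\pi')\le J(\pi)+\tfrac12\|x\|^2 .
\]
\end{proposition}

\noindent\textbf{Proof}. We construct $\pi'$ such that each of its entries is within
\[
\Delta:=\min\{1,\|x\|\}/(13\gamma^2)
\]
of the corresponding entry of $\pi$. This suffices. Indeed, $\sqrt J$ is a norm and $N+\omega\le3\gamma^2$, so $\sqrt{J(\pi')}\le\sqrt{J(\pi)}+\sqrt3\gamma\Delta$. Since $\sqrt{J(\pi)}\le\sqrt2\gamma\|x\|$, we get
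\[
J(\pi')-J(\pi)\le\Big(\frac{2\sqrt6}{13}+\frac3{169\gamma^2}\Big)\|x\|^2\le\tfrac12\|x\|^2 .
\]
Write $\xi_k=x_k'-x_k$, so that $\xi_0=0$.

First, let $\|x\|>\rho$. We choose $u_k'=u_k$. We have $\|x_k\|\le\sqrt2\gamma$, so $x_k,x_k'\in\Omega$ as long as $\|\xi_k\|\le\Delta$. In this case, \eqref{eq:U} and the Lipschitz continuity of the plant give $\|\xi_{k+1}\|\le L\|\xi_k\|+2\eta$. By induction, $\|\xi_k\|\le2\eta\,r(N)\le\Delta$ for all $k\le\tau$.

Second, let $\|x\|\le\rho$. We choose $u_k'=u_k+K\xi_k$. Put $\bar z=\sqrt2\gamma\|x\|$, so that $\|z_k\|\le\bar z$. We claim that
\begin{equation}\label{eq:track}
\|\xi_k\|_P\le12\gamma^{3/2}\varepsilon\bar z\qquad(k\le\tau).
\end{equation}
As $\gamma\ge2$, the right-hand side is at most $\Delta$, and $\Delta\le\bar z$. Suppose that~\eqref{eq:track} holds for some $k<\tau$. By Lemma~\ref{lem:lqr}, $\|z_k'-z_k\|\le\Delta$. Hence $\|z_k'\|\le2\bar z\le3\gamma\rho\le1$ and, in particular, $u_k'\in\U$. By~\eqref{eq:rho} and~\eqref{eq:P}, both $f(z)$ and $\hat f(z)$ are within $2\varepsilon\|z\|$ of $Df(0)z$ at $z=z_k$ and at $z=z_k'$. Therefore $\|\xi_{k+1}-(A+BK)\xi_k\|\le6\varepsilon\bar z$, and
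\[
\|\xi_{k+1}\|_P\le\Big(1-\frac1{2\gamma}\Big)\|\xi_k\|_P+6\sqrt\gamma\,\varepsilon\bar z\le12\gamma^{3/2}\varepsilon\bar z .
\]
This proves~\eqref{eq:track} and the required closeness. \hfill$\square$

\begin{theorem}[Exponential stability]\label{thm:stab}
Let $f$ satisfy Assumption~\ref{ass:plant} and be differentiable at the origin, and let the continuous surrogate $\hat f$ satisfy~\eqref{eq:P} and~\eqref{eq:U}. Then every closed-loop trajectory of Algorithm~\ref{alg} with $x_0\in\B_1(0)$ satisfies
\begin{equation}\label{eq:exp}
\|x_k\|^2\le2\gamma^2\Big(1-\frac1{4\gamma^2}\Big)^k\|x_0\|^2\qquad(k\ge0).
\end{equation}
Under~\eqref{eq:P} alone, \eqref{eq:exp} holds for $\|x_0\|\le\rho/\sqrt\omega$.
\end{theorem}

\noindent\textbf{Proof}. We first show that
\begin{equation}\label{eq:Wupper}
W(x)\le\omega\|x\|^2\qquad\text{for }x\in\B_1(0).
\end{equation}
The trajectory in Assumption~\ref{ass:plant} satisfies $\sum_{k=1}^N\|x_k\|^2\le(\gamma-1)\|x\|^2$. Thus $\|x_\tau\|^2\le(1-1/\gamma)\|x\|^2$ for some $\tau\in[1:N]$. Stopping at $\tau$ gives a plan for $f$ with cost at most $(\gamma+\omega-\omega/\gamma)\|x\|^2=(\omega-\gamma)\|x\|^2$. Proposition~\ref{prop:transfer} with all $F_k=\hat f$ yields~\eqref{eq:Wupper}.

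Next, let $W(x)\le\omega$. By~\eqref{eq:Wupper}, $W(x)\le\omega\min\{1,\|x\|^2\}$. Apply Proposition~\ref{prop:transfer} to the minimizer chosen by the algorithm, with $F_0=f$ and $F_k=\hat f$ for $k\ge1$. Then $x_1'$ is the true successor $x^+$, and
\[
J(\pi')-\|z_0\|^2\le W(x)-\tfrac12\|x\|^2 .
\]
If $\tau\ge2$, the left-hand side is the cost of a plan for $\hat f$ from $x^+$. If $\tau=1$, it equals $\omega\|x^+\|^2$. Then $\|x^+\|\le1$, and~\eqref{eq:Wupper} applies to $x^+$. In both cases,
\[
W(x^+)\le W(x)-\tfrac12\|x\|^2\le\Big(1-\frac1{2\omega}\Big)W(x).
\]
So the set $\{W\le\omega\}$, which contains $\B_1(0)$, is invariant, and~\eqref{eq:exp} follows.

Without~\eqref{eq:U}, inequality~\eqref{eq:Wupper} still holds on $\B_\rho(0)$. The same argument then applies on $\{W\le\rho^2\}\subseteq\B_\rho(0)$, where $\tau=1$ implies $\|x^+\|\le\rho$. \hfill$\square$

\section{Data-driven models from noisy samples}\label{sec:data}

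\noindent We now construct surrogates that satisfy~\eqref{eq:P} and~\eqref{eq:U}. As in~\cite{Source}, the proportional bound comes from imposing the known equilibrium and controlling the derivative of the error. Surrogates defined on $\Omega\times\U$ are extended to $\R^n\times\U$ by projecting the state onto $\Omega$.

\subsection*{Piecewise polynomial surrogates}
Let $1/h$ be a positive integer. For $\F^{\rm gen}_\gamma$, tile $\Omega\times\U$ by cubes of side $h$, and place $(p+1)^d$ equispaced tensor-product nodes, including the vertices, in each cube. Sample each node $R$ times and average. Replace the average at $z=0$ by zero. Let $\hat f$ be the continuous, piecewise tensor-product Lagrange interpolant of these values.

For control-affine plants, tile only $\Omega$. Interpolate $f(\cdot,u)$ in the same way for $u\in\{0,e_1,\dots,e_m\}$, again with the value zero at $z=0$, and extend affinely in $u$. In both cases, the number of sampled points is $\nu\le C(\gamma/h)^d$.

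\begin{proposition}[Error bounds]\label{prop:interp}
Let $f$ belong to one of the classes of Definition~\ref{def:classes}, let $\delta\in(0,1)$, and let $R=1+\lfloor2\sigma^2h^{-2s}\log(2n\nu/\delta)\rfloor$. With probability at least $1-\delta$,
\begin{equation}\label{eq:err}
\|f(z)-\hat f(z)\|\le C\min\{h^s,\ h^{s-1}\|z\|\}\qquad\text{for all }z\in\Omega\times\U .
\end{equation}
\end{proposition}

\noindent\textbf{Proof}. By the Gaussian tail bound and a union bound, with probability at least $1-\delta$ every component of every nodal value has error at most $h^s$.

On one cube, write the interpolated function as its Taylor polynomial of degree $p$ plus a remainder. The remainder is bounded by $Ch^s$ and its derivative by $Ch^{s-1}$. Interpolation reproduces the Taylor polynomial. By scaling from the unit cube, it maps nodal values of size $Ch^s$ to a polynomial of size $Ch^s$ whose derivative has size $Ch^{s-1}$. Hence the interpolation error is bounded by $Ch^s$. Being continuous across cubes, it is also $Ch^{s-1}$-Lipschitz. It vanishes at the origin, which proves~\eqref{eq:err} in the general case.

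In the control-affine case, the error in $g_0$ is at most $C\min\{h^s,h^{s-1}\|x\|\}$ and the error in $G$ is at most $Ch^s$. This again gives~\eqref{eq:err}. \hfill$\square$

\subsection*{Kernel surrogates}
For $f\in\F^{\rm ker}_\gamma$ and $\sigma=0$, one may instead use the direct Wendland interpolant discussed at the end of~\cite[Section~4]{Source}. On a fixed cube, the interpolant $Ig$ of $g\in H^{s+n/2}$ at points with sufficiently small fill distance $h$ satisfies
\[
\|g-Ig\|_\infty+h\,\|D(g-Ig)\|_\infty\le Ch^{s}\|g\|_{H^{s+n/2}},
\]
see~\cite[Theorem~11.17]{Wendland}. Rescale $\Omega$ to $[-1,1]^n$. The rescaled maps $g_0$ and $G$ have norms at most $\gamma^C$. Interpolating them on a grid that contains the origin therefore gives~\eqref{eq:err} with $\gamma^C$ in place of $C$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $L>1$, $s>1$, $\sigma\ge0$ and $\delta\in(0,1/4]$, and let $\gamma$ be sufficiently large. For each class of Definition~\ref{def:classes}, a fixed design with at most
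\[
\gamma^CL^{\gamma d/s}\big(1+\sigma^2L^{2\gamma}\log(1/\delta)\big)
\]
samples has the following property. For every plant in the class, with probability at least $1-\delta$, Algorithm~\ref{alg} with the piecewise polynomial surrogate satisfies~\eqref{eq:exp} for all $x_0\in\B_1(0)$. For $\F^{\rm ker}_\gamma$ and $\sigma=0$, the same holds with the kernel surrogate.

To obtain~\eqref{eq:exp} only for $\|x_0\|\le\gamma^{-C}$, it suffices to take $\gamma^C(1+\sigma^2\log(1/\delta))$ samples.
\end{theorem}

\noindent\textbf{Proof}. We have $\|f(z)-Df(0)z\|\le C\|z\|^{\min\{s,2\}}$ for $\|z\|\le1$. So~\eqref{eq:rho} holds with $\rho=\gamma^{-C}$ throughout the class. Since $r(N)\le L^{\gamma+1}/(L-1)$, we get $\eta\ge\gamma^{-C}L^{-\gamma}$.

Choose the largest $h$ for which~\eqref{eq:err} guarantees~\eqref{eq:U}. Then $h^s$ equals $L^{-\gamma}$ up to polynomial factors. As $s>1$, the number $h^{s-1}$ is exponentially small, so~\eqref{eq:P} also holds for large $\gamma$. Now apply Theorem~\ref{thm:stab}. The number $\nu R$ of samples has the stated size because $\log\nu\le C\gamma$.

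For the last assertion only~\eqref{eq:P} is needed, and a polynomially small $h$ is enough. \hfill$\square$

\section{Lower bounds for all learning methods}\label{sec:lower}

\noindent Let $n\ge2$, $L>1$ and $s>1$. In this section, constants do not depend on $M$, and $\gamma$ is sufficiently large. We write $y$ and $w$ for the first two coordinates of the state.

The plant constructed below sends states near $-e_1$ to points near $e_1$, slightly outside the unit ball, where the input has no effect. There, the line $w=0$ repels at a rate close to $L$ and carries the state slowly back to the ball. A state that stays near this line for almost $\gamma$ steps returns. A state that leaves it earlier never does. Consequently, the outcome is decided by the first input.

\subsection*{A plant that is hard to learn}
Put $\kappa=(L-1)/4$. Fix a smooth function $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,\frac14]$ and $\zeta=1$ on $[\frac12,\infty)$. Fix a smooth even function $\alpha$ and a number $\theta\in(0,1)$ such that
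\begin{gather*}
0\le\alpha(y)\le|y|,\qquad|\alpha'|\le1+\kappa,\\
\alpha(y)\le\theta|y|\ \text{ for }|y|\le\tfrac12,\qquad\alpha(y)=|y|\ \text{ for }|y|\ge\tfrac34 .
\end{gather*}
To obtain $\alpha$, let $\alpha'$ vanish near zero, let it rise to one on a short interval, and compensate the deficit on $[\frac12,\frac34]$. Let $\psi(w)=b\tanh(w/b)$, where $b>0$ is a small constant. Set
\begin{gather*}
q=\lceil s+n/2\rceil,\qquad v=\gamma^{-2},\qquad\bar y=1+v,\qquad\lambda=L-1/\gamma\ge1+3\kappa,\\
\bar\beta=v^{q+1},\qquad\beta(y)=\bar\beta\,\zeta\big((\bar y-y)/v\big),\qquad T=\lfloor\gamma-C_1\log\gamma\rfloor .
\end{gather*}
The constants $b$ and $C_1$ are fixed, in this order, in the proof below. Note that $\beta(y)=\bar\beta$ for $y\le1$, that $\beta(y)=0$ for $y\ge\bar y$, and that $Tv\le1/\gamma$. Let $u^{(1)}$ denote the first input component. The control-affine plant $f_\gamma$ is
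\begin{equation}\label{eq:hard}
\begin{aligned}
y^+&=\alpha(y)+Tv\,\zeta(-y)+\zeta(y)\big[\psi(w)^2\tanh(y-\bar y)-v\big],\\
w^+&=\lambda\zeta(y)\psi(w)+\beta(y)u^{(1)},
\end{aligned}
\end{equation}
and all further coordinates are mapped to zero. The critical initial states form the ball
\[
H=\B_{v/2}\big((-1+v/2)e_1\big)\subset\B_1(0).
\]
We call a continuous map $g$ a \emph{modification} of $f_\gamma$ if it differs from $f_\gamma$ only in the $w$-component and only on $H\times\U$.

\begin{proposition}\label{prop:hard}
For suitable $b$ and $C_1$, the following statements hold for all sufficiently large $\gamma$.
\begin{enumerate}
\item[(a)] The map $f_\gamma$ is $(L-\frac1{2\gamma})$-Lipschitz in $x$, and its derivatives of orders $1,\dots,q$ are bounded by $C$.
\item[(b)] Every continuous $g$ with $\|g(z)-f_\gamma(z)\|\le v^{q+2}\|z\|$ for $\|z\|\le3$ is cost controllable on $\B_1(0)$ with constant $\gamma$. So is every modification for which $w^+=0$ can be attained from each $x\in H$.
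\item[(c)] There is $\eta_*\in[L^{-\gamma},\gamma^CL^{-\gamma}]$ with the following property. If a trajectory of a modification has $x_0\in H$ and $|w_1|\ge\eta_*$, then $y_k>1$ for all $k\ge1$, whatever the later inputs are.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof}. (a) The derivative bounds follow from~\eqref{eq:hard} and $|\beta^{(i)}|\le Cv^{q+1-i}$. Omit the input term, and let $(a_{ij})$ be the Jacobian with respect to $(y,w)$. Since $\psi'=1-\psi^2/b^2$, we have
\begin{gather*}
|a_{11}|\le1+\kappa+C_0(b^2+1/\gamma),\qquad0\le a_{22}\le\lambda\big(1-\psi(w)^2/b^2\big),\\
|a_{12}|,\,|a_{21}|\le a:=C_0|\psi(w)|,
\end{gather*}
with $C_0$ independent of $b$. For small $b$ and large $\gamma$, this gives $|a_{11}|\le1+2\kappa$ and
\[
(\lambda-|a_{11}|)(\lambda-a_{22})\ge\kappa\psi(w)^2/b^2\ge a^2 .
\]
Hence the symmetric nonnegative matrix with diagonal $(|a_{11}|,a_{22})$ and off-diagonal entry $a$ has norm at most $\lambda$. It dominates the Jacobian entrywise, so the Jacobian has norm at most $\lambda$ as well. The input term adds at most $Cv^q\le1/(2\gamma)$.

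For (b) and (c), we record how $w$ grows. From $\tanh t\ge t/(1+t)$, we get $1/\psi(t)\le1/t+1/b$ for $t>0$. Thus, if $w_1\ne0$ and $|w_{k+1}|\ge\lambda|\psi(w_k)|$ for $k\in[1:j]$, then
\[
\frac1{|w_{j+1}|}\le\frac{\lambda^{-j}}{|w_1|}+\frac1{b\kappa}.
\]
For such a sequence, there is consequently a constant $c_1>0$, depending only on $b$ and $\kappa$, such that
\begin{equation}\label{eq:growth}
\lambda^j|w_1|\ge1\quad\Longrightarrow\quad\psi(w_{j+1})^2\ge2c_1 .
\end{equation}
We also use $\tanh t\ge t/2$ on $[0,1]$.

\smallskip
(b) Let $g$ satisfy the proportional bound. All pairs used in the following three steps have $\|x\|\le2$ and $\|u\|\le1$. At these pairs, $g$ differs from $f_\gamma$ by at most $3\bar\beta v$. The constants in the three steps do not depend on $C_1$.

\textbf{Step 1: $|y|\le\frac12$ and $\|x\|\le2$.} Since $\zeta(\pm y)\le4|y|$, for small $b$ we have
\[
\|f_\gamma(x,0)\|\le\big(\theta+4(1/\gamma+b^2+v+Lb)\big)|y|\le\tfrac{1+\theta}2|y| .
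\]
Hence $\|g(x,0)\|\le\min\{\frac12,\frac{3+\theta}4\|x\|\}$. The zero input therefore has total cost at most $C\|x\|^2$.

\textbf{Step 2: $\frac12<y\le1$ and $\|x\|\le2$.} As long as $y>\frac12$, apply $u=e_1$ if $w\ge0$ and $u=-e_1$ otherwise. Then $\|x^+\|\le2$ and
\[
-\tfrac12\le y^+\le y-\tfrac12\psi(w)^2(\bar y-y),\qquad|w^+|\ge\lambda|\psi(w)|+\bar\beta/2 .
\]
In particular, $y\le1$ persists and $|w|\ge\bar\beta/2$ after one step. By~\eqref{eq:growth}, $\psi(w)^2\ge2c_1$ after at most $C\log\gamma$ steps. From then on, the distance $\bar y-y\ge v$ grows at least by the factor $1+c_1$ in each step. So the region of Step~1 is reached within $C\log\gamma$ steps, and the total cost is at most $C\log\gamma$.

\textbf{Step 3: $y<-\frac12$ and $\|x\|\le1$.} If $y\ge-1+2/\gamma$, the zero input leads to the region of Step~1 or Step~2. The total cost is again at most $C\log\gamma$.

Now let $y<-1+2/\gamma$. Apply $u=te_1$, $t\in[-1,1]$, at time zero, and the zero input at times $1,\dots,T+1$. Then $y_1$ and $w_1$ are within $3\bar\beta v$ of $|y|+Tv$ and $\bar\beta t$, respectively. As long as $|w_1|,\dots,|w_k|\le\bar\beta/2$ and $k\le T+1$, we have
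\begin{equation}\label{eq:line}
|y_{k+1}-(y_k-v)|\le4\bar\beta v,\qquad|w_{k+1}-\lambda\psi(w_k)|\le3\bar\beta v .
\end{equation}
Indeed, $4(T+2)\bar\beta\le1$, so by induction the $y$-coordinate remains in $[1-4/\gamma,\,1+2/\gamma]$, where $\alpha(y)=y$ and $\zeta(y)=1$.

We claim that there are compact intervals $[-1,1]\supseteq I_1\supseteq\dots\supseteq I_{T+2}$ such that the continuous map $t\mapsto w_k$ sends $I_k$ onto $[-\bar\beta/2,\bar\beta/2]$. The image of $[-1,1]$ under $w_1$ contains this interval, which gives $I_1$. Suppose that $I_k$ has been found. Since $\lambda\psi(\bar\beta/2)-3\bar\beta v\ge\bar\beta/2$, it follows from~\eqref{eq:line} that the image of $I_k$ under $w_{k+1}$ contains $[-\bar\beta/2,\bar\beta/2]$. This gives $I_{k+1}$.

Take $t\in I_{T+2}$. By~\eqref{eq:line}, $y_{T+2}\le1+Tv-(T+1)v+v=1$, so Step~2 applies at time $T+2$. Each stage cost at times $1,\dots,T+1$ is at most $1+5/\gamma$. The total cost is therefore at most $T+C\log\gamma$. For sufficiently large $C_1$, it is at most
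\[
\gamma-4\le\gamma(1-2/\gamma)^2\le\gamma\|x\|^2 .
\]
For all other $x\in\B_1(0)$, the cost is at most $C\|x\|^2$, or it is at most $C\log\gamma$ while $\|x\|>\frac12$. This proves the first assertion of (b).

The constructed trajectories have $y_k\ge-\frac12$ for $k\ge1$. Hence a modification affects only the first step, and only in the last case of Step~3. There, we use an input with $w_1=0$. The first stage costs at most $1+m$, and $w_k=0$ up to time $T+2$. The remaining estimates are unchanged.

\smallskip
(c) For $x_0\in H$, we have $y_1-\bar y\ge(T-2)v$. In the half-space $y\ge\bar y$, the dynamics do not depend on the input:
\[
y^+=y+\psi(w)^2\tanh(y-\bar y)-v\ge y-v,\qquad w^+=\lambda\psi(w).
\]
Put $K_0=\lceil1/c_1\rceil$, $j=T-2-K_0$ and $\eta_*=\lambda^{-j}$. Then $y_k-\bar y\ge K_0v$ for $k\in[1:j+1]$. Let $|w_1|\ge\eta_*$. By~\eqref{eq:growth} and induction on $k\ge j+1$,
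\[
\psi(w_k)^2\tanh(y_k-\bar y)\ge c_1K_0v\ge v,\qquad\text{and hence}\quad y_{k+1}\ge y_k .
\]
So $y_k>1$ for all $k\ge1$. The bounds on $\eta_*$ follow from $\gamma-C\log\gamma\le j\le\gamma$ and $(\lambda/L)^\gamma\ge c$. \hfill$\square$

\medskip
We now perturb $f_\gamma$ by narrow bumps. In any dimension, let $\varphi$ be a smooth function with values in $[0,1]$ that equals one on the cube $\{\|\cdot\|_\infty\le\frac12\}$ and is supported in $\{\|\cdot\|_\infty<1\}$. Put
\[
h=\eta_*^{1/s},\qquad\varphi_j(x)=\varphi(x/h-j),\qquad E_j=\operatorname{supp}\varphi_j\qquad(j\in\mathbb Z^n).
\]
Every point lies in at most $2^n$ of the sets $E_j$. Let $H'$ be the ball concentric with $H$ of half the radius, and let $\mathcal J=\{j:hj\in H'\}$. As $h$ is exponentially small, $E_j\subset H$ for $j\in\mathcal J$, and $|\mathcal J|\ge c(v/h)^n$.

\begin{corollary}[Tolerable model error]\label{cor:pair}
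There is a constant $M_0$ such that, for $M\ge M_0$ and $j\in\mathcal J$, the plants
\[
f_{j,\pm}=f_\gamma\pm\eta_*\varphi_je_2
\]
belong to $\F^{\rm aff}_\gamma$, and to $\F^{\rm ker}_\gamma$ if $s=k_0+\frac12$. They satisfy
\[
\|f_{j,\pm}(z)-f_\gamma(z)\|\le\gamma^CL^{-\gamma}\min\{1,\|z\|\}.
\]
A trajectory of $f_{j,\pm}$ from $hj$ can return to $\B_1(0)$ only if its first input satisfies $\pm u^{(1)}<0$. In particular, no causal controller steers both plants from $hj$ to the origin.
\end{corollary}

\noindent\textbf{Proof}. By scaling, the H\"older norm of order $s$ and the $H^{s+n/2}$-norm of $\eta_*\varphi_j$ are at most $C\eta_*h^{-s}=C$. Its Lipschitz constant $C\eta_*^{1-1/s}$ is exponentially small. The error bound holds because $\|x\|\ge\frac12$ on $H$. Membership in the classes now follows from Proposition~\ref{prop:hard}(a) and (b). From $x_0=hj$, we have $w_1=\bar\beta u^{(1)}\pm\eta_*$, and Proposition~\ref{prop:hard}(c) shows that a return requires $|w_1|<\eta_*$. \hfill$\square$

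\medskip
Thus, up to a polynomial factor, the tolerance in~\eqref{eq:U} is the largest that any controller design can guarantee on these classes.

\subsection*{The sample complexity}
To pass from model errors to samples, we use the following standard estimate, cf.~\cite{Tsybakov,LS}.

\begin{lemma}\label{lem:tv}
Let two plants coincide outside a measurable set $E\subset\R^n\times\U$ and differ by at most $a$ on $E$. Suppose that, for the first plant, the expected number of samples that a learning method takes in $E$ is at most $t$. Then the probabilities of any event determined by the seed and the data differ between the two plants by at most $t$. If $\sigma>0$, they also differ by at most $a\sqrt t/(2\sigma)$.
\end{lemma}

\noindent\textbf{Proof}. Run the method on both plants with the same seed and the same noise. The runs coincide unless a sample is taken in $E$, which has probability at most $t$. For $\sigma>0$, the chain rule bounds the Kullback--Leibler divergence between the two laws by $ta^2/(2\sigma^2)$. Pinsker's inequality gives the second bound. \hfill$\square$

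\begin{theorem}[Sample complexity of stabilization]\label{thm:main}
Let $n\ge2$, $m\ge1$, $s>1$ and $L>1$. There is $M_0$ such that, for every $M\ge M_0$, there are $C$ and $\gamma_0$ with the following property. For all $\gamma\ge\gamma_0$, all $\sigma\ge0$ and each class $\F_\gamma$ of Definition~\ref{def:classes},
\[
\gamma^{-C}L^{\gamma d/s}\big(1+\sigma^2L^{2\gamma}\big)\ \le\ D^\star(\F_\gamma,\sigma)\ \le\ \gamma^{C}L^{\gamma d/s}\big(1+\sigma^2L^{2\gamma}\big).
\]
The upper bound is attained by Algorithm~\ref{alg}. The lower bound remains valid if one only requires that, for each plant and each fixed $x_0\in\B_1(0)$, the closed loop returns to $\B_1(0)$ at least once with probability at least $3/4$.
\end{theorem}

\noindent\textbf{Proof}. The upper bound is Theorem~\ref{thm:upper} with $\delta=1/4$. Consider a method with budget $D$ that meets the weaker requirement. As $h^s=\eta_*\le\gamma^CL^{-\gamma}$, it suffices to show
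\begin{equation}\label{eq:goal}
D\ge c\,v^nh^{-d}\big(1+\sigma^2/\eta_*^2\big).
\end{equation}
Let $N_j$ be the number of samples taken in $E_j\times\U$, so that $\sum_{j\in\mathcal J}N_j\le2^nD$.

\textbf{Control-affine classes.} Run the method on $f_\gamma$, and choose $j\in\mathcal J$ with $\mathbb E N_j\le t:=2^nD/|\mathcal J|$. Let $u$ be the first input that the returned controller applies at $x_0=hj$. Under $f_\gamma$, one of the two disjoint events $\{\pm u^{(1)}<0\}$ has probability at most $1/2$. Under the corresponding plant $f_{j,\pm}$, the same event has probability at least $3/4$ by Corollary~\ref{cor:pair}. Lemma~\ref{lem:tv} gives $t\ge\frac14\max\{1,\sigma^2/\eta_*^2\}$, which implies~\eqref{eq:goal}.

\textbf{General class.} Here we also hide the successful inputs. Let $\mathcal A$ be the set of points in $2h\mathbb Z^m\cap\U$ with negative first component. Then $|\mathcal A|\ge ch^{-m}$, and the cubes $Q_a=a+(-h,h)^m$, $a\in\mathcal A$, are disjoint. Let $\chi:\R^n\to[0,1]$ be smooth, supported in $H$ and equal to one on $H'$, with $i$-th derivatives bounded by $Cv^{-i}$ for $i\le q$.

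For each $j$ with $E_j\cap H\ne\emptyset$, choose $a_j\in\mathcal A$. Replace the term $\beta(y)u^{(1)}$ in~\eqref{eq:hard} by
\begin{equation}\label{eq:gen}
(1-\chi(x))\beta(y)u^{(1)}+\eta_*\chi(x)\prod_j\Big(1-\varphi_j(x)\,\varphi\big((u-a_j)/h\big)\Big).
\end{equation}
This defines a modification of $f_\gamma$. Locally, at most $2^n$ factors differ from one. Hence the change has H\"older norm at most $C$ and Lipschitz constant at most $Cv^q+C\eta_*/h\le1/(2\gamma)$.

For $x\in H$, the expression~\eqref{eq:gen} equals $w^+$. Pick $j$ with $\varphi_j(x)=1$. Then $w^+\le0$ at $u=a_j$ and $w^+\ge0$ at $u=0$, so $w^+=0$ can be attained. By Proposition~\ref{prop:hard}(b), the plant belongs to $\F^{\rm gen}_\gamma$, after enlarging $M_0$ if necessary. On the other hand, if $x_0=hj$ with $j\in\mathcal J$, then every first input outside $Q_{a_j}$ gives $w_1=\eta_*$. By Proposition~\ref{prop:hard}(c), the state then never returns to $\B_1(0)$.

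Draw the $a_j$ independently and uniformly, and include this draw in all probabilities. Choose $j\in\mathcal J$ with $\mathbb EN_j\le2^nD/|\mathcal J|$, and put $t=2^{n+3}D/|\mathcal J|$. Alter the method so that it stops without output instead of taking a sample that would make $N_j$ exceed $t$. By Markov's inequality, the altered method returns a controller whose first input at $hj$ lies in $Q_{a_j}$ with probability at least $3/4-1/8=5/8$.

Compare this with the plant obtained by deleting the $j$-th factor in~\eqref{eq:gen}. For that plant, the run is independent of $a_j$. So the same event has probability at most $1/|\mathcal A|\le1/8$, and the expected number of samples in $E_j\times Q_{a_j}$ is at most $t/|\mathcal A|$. The two plants differ only on $E_j\times Q_{a_j}$, and by at most $\eta_*$. Apply Lemma~\ref{lem:tv} for each fixed choice of the positions, and average using Jensen's inequality. This yields
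\[
t/|\mathcal A|\ge\tfrac12\max\{1,\sigma^2/\eta_*^2\},
\]
which implies~\eqref{eq:goal} with $d=n+m$. \hfill$\square$

\begin{remark}[Verifying cost controllability versus finding a controller]
Fix $\sigma$. For the plants $f_{j,\pm}$, polynomially many samples give, with high probability, a surrogate with proportional error at most $v^{q+2}/3$, by Proposition~\ref{prop:interp}. Every continuous map within this distance of the surrogate satisfies the hypothesis of Proposition~\ref{prop:hard}(b). Hence these samples establish cost controllability with constant $\gamma$. Finding a stabilizing controller for the same family requires exponentially many samples.
\end{remark}

\begin{remark}[Why two error bounds are needed]
An analysis that demands a proportional constant $\epsilon$ of order $L^{-\gamma}$ does not reach~\eqref{eq:main} in general. Put $h'=\epsilon^{1/(s-1)}$. The control-affine plants $0$ and $\epsilon\,y\,\varphi(x/h')e_1$ have bounded H\"older norms and differ by at most $\epsilon h'$. No surrogate has a proportional error below $\epsilon/2$ for both. By Lemma~\ref{lem:tv}, reaching this accuracy with probability $3/4$ takes at least $c\sigma^2\epsilon^{-2-2/(s-1)}$ samples. For $n=2$ and fixed $\sigma>0$, this is exponentially more than the order $\sigma^2\epsilon^{-2-2/s}$ in Theorem~\ref{thm:main}.
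\end{remark}

\section{Conclusions and outlook}\label{sec:concl}

\noindent For smooth cost controllable plants with $n\ge2$ and $L>1$, we have determined the worst-case sample complexity of stabilization up to factors polynomial in the cost controllability constant. It is attained by MPC with an interpolated model and a horizon of at most $\lceil\gamma\rceil$ steps. Adaptive experiments and online learning can save at most a polynomial factor. The exponential cost comes from the prescribed region of attraction. Exponential stability on a polynomially small ball needs only polynomially many samples, whereas guaranteeing a single return to the unit ball is already as expensive as exponential stability on all of it, up to a polynomial factor.

Several questions remain open. The plants in Section~\ref{sec:lower} have a region in which the input has no effect, and they have unrecoverable states outside the unit ball. Classes that exclude these features, such as globally cost controllable plants, may have a different complexity. Our noise model perturbs each sampled transition, and noisy measurements of long undisturbed trajectories may be more informative. Finally, Algorithm~\ref{alg} assumes global minimization and uses a terminal weight. We have not determined whether the scheme without terminal conditions in~\cite{Source} attains the same bound.

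\end{document}
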